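\documentclass[10pt]{amsart}

\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Lem}{Lemma}
\newtheorem{Thm}{Theorem}
\newtheorem{Prop}{Proposition}

\theoremstyle{definition}
\newtheorem{Rem}{Remark}
\newtheorem{ass}{Assumption}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{A Short Existence Proof for Mass Preserving Elastic Registration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a new proof of the theorem of Wlaz\l{}o, Fe\ss{}ler, Pinnau, Siedow and Tse that the linear elastic energy attains its minimum among the mass preserving deformations of a planar Lipschitz domain. The variational part follows from a single identity, the divergence form of the Jacobian. An admissible deformation is obtained from Moser's flow with a source term, so that no existence theorem for the Jacobian equation is quoted. The two densities only have to be continuous, positive and of equal mass.
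\end{abstract}

\maketitle

\section{Introduction}

In mass preserving image registration, two images on a domain $\Omega\subset\R^2$ are read as densities $\rho_R$ and $\rho_T$. One looks for a deformation $\phi$ that carries the first to the second:
\begin{equation}\label{eq:mp}
 (\rho_T\circ\phi)\det\nabla\phi=\rho_R\quad\text{in }\Omega,\qquad \phi=\id\quad\text{on }\partial\Omega .
\end{equation}
Since this system is underdetermined, Wlaz\l{}o et al.~\cite{W} select a solution of least linear elastic energy. Their Theorem~1 asserts that such a solution exists in $H^1$.

The proof in \cite{W} is the direct method, which is applied to related constraints in \cite{PMS,GKL2}. It quotes three results: Korn's inequality, the weak continuity of Jacobians, and the theorem of Dacorogna and Moser \cite{DM}. The last of these is invoked to show that \eqref{eq:mp} has a solution at all, and this is the delicate point. The differentiable solutions of \cite{DM} require at least H\"older continuous data, whereas $\rho_R$ is only assumed continuous. For continuous densities there are homeomorphisms that transport the mass \cite{DM,RY}, but there need not be a bi-Lipschitz one \cite{BK,McM}. Caffarelli's Sobolev estimates \cite{Caf} are interior ones, and the optimal transport maps to which they apply do not fix the boundary. Sobolev solutions can fail to exist for unbounded positive data \cite{GKL1} and for continuous data of variable sign \cite{Sur}. A proof of the theorem as stated must therefore supply an $H^1$ solution of \eqref{eq:mp}.

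The proof below quotes none of the three results. The classical identity \eqref{eq:div}, which underlies both Korn's first inequality and the weak continuity of Jacobians (see \cite{Dac}), is used directly. If the solvability of \eqref{eq:mp} is granted, as it is in \cite{W}, the whole proof consists of Section~\ref{sec:comp} and one closing paragraph. We then derive solvability from the same compactness lemma, applied to approximate solutions given by an ordinary differential equation. Apart from textbook analysis, the only input is an estimate for the \emph{linear} equation $\dv z=h$.

The flow we use is that of Moser \cite{Mos}, with a source term added for the rough part of the density. Its velocity is recomputed from a transported bounded function. This idea is familiar from Yudovich's theory of the Euler equations \cite{Yud}, and a related feedback is used in \cite{BHS} to prescribe Jacobians up to a bounded factor. It is also known that an exponentially integrable velocity gradient gives Sobolev bounds for the flow \cite{BN,ANS}; we include the short computation. The boundary field in Lemma~\ref{lem:dense} is a simple case of integrating transversally to a Lipschitz graph, cf.~\cite{BB}.

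Section~2 contains the statement and its proof, and Section~3 a brief summary.

\section{Problem formulation and existence proof}

We write $J\phi=\det\nabla\phi$ and denote by $\|\cdot\|_p$ the norm of $L^p(\Omega)$. Matrices carry the Frobenius norm, so that $|A^{-1}|=|A|/|\det A|$ for invertible $A\in\R^{2\times2}$.

\begin{ass}\label{ass:dom}
$\Omega\subset\R^2$ is a bounded domain (open and connected) with Lipschitz boundary.
\end{ass}

\begin{ass}\label{ass:rho}
The densities $\rho_R,\rho_T\in\C^0(\overline\Omega)$ satisfy $\rho_R,\rho_T\ge\delta>0$ and $\int_\Omega\rho_R\,dx=\int_\Omega\rho_T\,dx$.
\end{ass}

The further hypothesis $\rho_T\in\C^1(\Omega)$ of \cite{W} will not be needed. For Lam\'e parameters $\mu>0$ and $\lambda\ge0$, the elastic energy of a displacement $u$ is
\[
 \S(u)=\int_\Omega\frac\mu4\,|\nabla u+\nabla u^\top|^2+\frac\lambda2\,(\dv u)^2\,dx .
\]
The deformations and the admissible deformations are, respectively,
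\begin{align*}
 \N&=\big\{\phi\in\id+H^1_0(\Omega;\R^2):\ \phi(x)\in\overline\Omega\ \text{ a.e.}\big\},\\
 \M&=\big\{\phi\in\N:\ (\rho_T\circ\phi)\,J\phi=\rho_R\ \text{ a.e.}\big\}.
\end{align*}

\begin{Thm}\label{thm:main}
Under Assumptions \ref{ass:dom} and \ref{ass:rho}, the set $\M$ is non-empty and $\phi\mapsto\S(\phi-\id)$ attains its minimum on $\M$.
\end{Thm}

The proof has three steps: 1) bounded sequences of approximate solutions have limits in $\M$; 2) a flow produces approximate solutions when one density is constant; 3) the first step is applied twice, to find an element of $\M$ and then a minimizer.

\subsection{Compactness}\label{sec:comp}
For smooth $\phi$ we have
\begin{equation}\label{eq:div}
 J\phi=\partial_1(\phi^1\partial_2\phi^2)-\partial_2(\phi^1\partial_1\phi^2).
\end{equation}
By density, \eqref{eq:div} holds in distributions for $\phi\in H^1$, and $\int_\Omega Ju\,dx=0$ for $u\in H^1_0$. Since $|\nabla u+\nabla u^\top|^2=2|\nabla u|^2+2(\dv u)^2-4Ju$, it follows that
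\begin{equation}\label{eq:energy}
 \S(u)=\frac\mu2\,\|\nabla u\|_2^2+\frac{\mu+\lambda}2\,\|\dv u\|_2^2\qquad\text{for }u\in H^1_0(\Omega;\R^2).
\end{equation}

\begin{Lem}\label{lem:comp}
Let $(\phi_n)\subset\N$ be bounded in $H^1$, with $(J\phi_n)$ bounded in $L^2$ and $(\rho_T\circ\phi_n)J\phi_n\to\rho_R$ in distributions. Then a subsequence converges weakly in $H^1$ to an element of $\M$.
\end{Lem}

\begin{proof}
By Rellich's theorem, a subsequence converges to some $\phi\in\N$ weakly in $H^1$, strongly in $L^2$ and almost everywhere. By \eqref{eq:div}, $J\phi_n\to J\phi$ in distributions, and hence weakly in $L^2$. By dominated convergence, $\rho_T\circ\phi_n\to\rho_T\circ\phi$ strongly in $L^2$. The products therefore converge in distributions to $(\rho_T\circ\phi)J\phi$, which must equal $\rho_R$.
\end{proof}

\subsection{Approximate solutions}
We first split a density into a regular part and a uniformly small remainder. Let $W$ be the space of Lipschitz vector fields on $\overline\Omega$ that vanish on $\partial\Omega$ and have Lipschitz divergence.

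\begin{Lem}\label{lem:dense}
Every $f\in\C^0(\overline\Omega)$ of mean zero is a uniform limit of functions $\dv w$ with $w\in W$.
\end{Lem}

\begin{proof}
By the Hahn--Banach theorem, it suffices to show that a finite signed measure $\nu$ on $\overline\Omega$ which annihilates $\dv W$ is a multiple of $dx$. Testing with fields in $\C_c^\infty(\Omega;\R^2)$ gives $\nu=c\,dx$ in the connected set $\Omega$. Since $dx$ also annihilates $\dv W$, we may subtract $c\,dx$ and assume that $\nu$ is carried by $\partial\Omega$.

Each boundary point has a neighbourhood $U$ in which, after a rotation, $\Omega$ is given by $x_2>\gamma(x_1)$ with $\gamma$ Lipschitz. For $\zeta\in\C_c^\infty(U)$, the field $w=(x_2-\gamma(x_1))\,\zeta\,e_2$ has divergence $\zeta+(x_2-\gamma(x_1))\,\partial_2\zeta$. Thus $w\in W$ and $\dv w=\zeta$ on $\partial\Omega$. Hence $\int\zeta\,d\nu=0$, and $\nu=0$.
\end{proof}

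For the remainder we use Bogovski\u{\i}'s right inverse of the divergence \cite{Bog}, \cite[Section III.3]{Gal}. This linear operator sends test functions of mean zero to test fields. Its gradient is of Calder\'on--Zygmund type and is bounded from $L^\infty$ to the Orlicz space $\exp L$; see \cite[Section 3]{BC}. We need these facts in the following form.

\begin{Prop}[Bogovski\u{\i} operator]\label{prop:bog}
Let $\Omega$ satisfy Assumption \ref{ass:dom}. For every $\beta>0$ there is $\eta>0$ with the following property. If $h\in\C_c^\infty(\Omega)$ has mean zero and $|h|\le\eta$, then there is $z\in\C_c^\infty(\Omega;\R^2)$ with
\[
 \dv z=h,\qquad \int_\Omega e^{\beta|\nabla z|}\,dx\le 1+|\Omega| .
\]
\end{Prop}

\begin{Lem}\label{lem:flow}
Let $\rho\in\C^0(\overline\Omega)$ be positive with mean one. There are a constant $C$ and bi-Lipschitz maps $\psi_n$ of $\overline\Omega$ onto itself, equal to the identity on $\partial\Omega$, such that for all $n\ge1$
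\[
 C^{-1}\le J\psi_n\le C,\qquad \|\nabla\psi_n\|_4\le C,\qquad \|J\psi_n-\rho\|_{H^{-1}}\le C/n .
\]
\end{Lem}

\begin{proof}
Fix $a\in(0,\frac12]$ with $2a\le\rho\le1/(2a)$. Take $\eta\le a\log2$ as in Proposition~\ref{prop:bog} for $\beta=4/a$. By Lemma~\ref{lem:dense} we can write
\[
 \rho=1+\dv w+g,\qquad w\in W,\qquad |g|\le a^2\eta/4,\qquad \int_\Omega g\,dx=0 .
\]
For $0\le t\le1$, the Lipschitz function $r_t=1+(1-t)\dv w$ takes values in $[a,1/a]$. Below, $C$ depends only on $\Omega$, $a$ and $w$.

\emph{The flow.} Let $z_t\in\C_c^\infty(\Omega;\R^2)$ be piecewise constant in $t$, with $|\dv z_t|\le\eta$. Let $\Phi_t$, with $\Phi_0=\id$, be the flow of
\[
 v_t=\frac{w+z_t}{r_t}.
\]
This field is Lipschitz in $x$ and vanishes on $\partial\Omega$. So $\Phi_t$ is a bi-Lipschitz map of $\overline\Omega$ onto itself that fixes every boundary point. In particular, the chain rule applies almost everywhere and gives $\partial_t\nabla\Phi_t=(\nabla v_t\circ\Phi_t)\nabla\Phi_t$. By Liouville's formula, $m_t=(r_t\circ\Phi_t)\,J\Phi_t$ satisfies
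\begin{equation}\label{eq:mass}
 \partial_tm_t=\big[\big(\partial_tr_t+\dv(r_tv_t)\big)\circ\Phi_t\big]\,J\Phi_t=\big[(\dv z_t)\circ\Phi_t\big]\,J\Phi_t .
\end{equation}
Thus $|\partial_t\log m_t|\le\eta/a\le\log2$. Since $m_0=r_0$, we obtain
\begin{equation}\label{eq:jac}
 a^2/2\le J\Phi_t\le 2/a^2 .
\end{equation}

We now choose $z_t$ so that $\partial_tm_t$ is close to $g$ in $H^{-1}$, proceeding through the times $s=0,\frac1n,\dots,\frac{n-1}n$. Once the flow is known up to time $s$, put
\[
 g_s=(g/J\Phi_s)\circ\Phi_s^{-1}.
\]
This function has mean zero, and $|g_s|\le\eta/2$ by \eqref{eq:jac}. Cut it off near $\partial\Omega$, mollify, and restore the mean with a small multiple of a fixed bump function. This gives $h_s\in\C_c^\infty(\Omega)$ of mean zero with $|h_s|\le\eta$ and $\|h_s-g_s\|_2\le1/n$. For $s\le t<s+\frac1n$, let $z_t$ be the field given by Proposition~\ref{prop:bog} for $h_s$. Finally, set $\psi_n=\Phi_1$. The first claim is then \eqref{eq:jac}.

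\emph{The gradient.} Morrey's inequality gives $|z_t|\le C$. Hence $|v_t|\le C$ and $|\nabla v_t|\le C+|\nabla z_t|/a$. Using Gronwall's inequality, Jensen's inequality and \eqref{eq:jac} in turn, we get
\begin{equation}\label{eq:grad}
\begin{aligned}
 \int_\Omega|\nabla\Phi_t|^4\,dx
 &\le C\int_\Omega\exp\Big(\beta\int_0^1|\nabla z_\tau|\circ\Phi_\tau\,d\tau\Big)dx\\
 &\le C\int_0^1\!\!\int_\Omega e^{\beta|\nabla z_\tau|}\circ\Phi_\tau\,dx\,d\tau
 \le C\int_0^1\!\!\int_\Omega e^{\beta|\nabla z_\tau|}\,dy\,d\tau\le C .
\end{aligned}
\end{equation}

\emph{The error.} Let $\zeta\in\C_c^\infty(\Omega)$ and $\zeta_t=\zeta\circ\Phi_t^{-1}$. Then $\partial_t\zeta_t=-v_t\cdot\nabla\zeta_t$, so by \eqref{eq:grad}
\[
 \|\partial_t\zeta_t\|_1\le C\int_\Omega|\nabla\zeta|\,|(\nabla\Phi_t)^{-1}|\,J\Phi_t\,dx
 =C\int_\Omega|\nabla\zeta|\,|\nabla\Phi_t|\,dx\le C\|\nabla\zeta\|_2 .
\]
Also $\|\zeta_t\|_2\le C\|\zeta\|_2$ by \eqref{eq:jac}. For a.e.\ $t\in(s,s+\frac1n)$, equation \eqref{eq:mass} and a change of variables now yield
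\[
 \Big|\int_\Omega(\partial_tm_t-g)\,\zeta\,dx\Big|
 =\Big|\int_\Omega (h_s\zeta_t-g_s\zeta_s)\,dy\Big|
 \le\eta\,\|\zeta_t-\zeta_s\|_1+\frac1n\,\|\zeta_s\|_2\le\frac Cn\,\|\zeta\|_{H^1}.
\]
Integration over $t\in[0,1]$ gives the last claim, because $m_1-m_0-g=J\psi_n-\rho$.
\end{proof}

\subsection{Existence of a minimizer}
It remains to combine Lemmas \ref{lem:comp} and \ref{lem:flow}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Dividing both densities by their common mean does not change $\M$, so we may assume that this mean is one. Let $\psi_n$ and $\chi_n$ be the maps of Lemma~\ref{lem:flow} for $\rho_R$ and $\rho_T$, respectively, and put $\phi_n=\chi_n^{-1}\circ\psi_n\in\N$. The chain rule gives
\[
 (J\chi_n\circ\phi_n)\,J\phi_n=J\psi_n,\qquad |\nabla\phi_n|\le C\,(|\nabla\chi_n|\circ\phi_n)\,|\nabla\psi_n| .
\]
By the first relation, $C^{-1}\le J\phi_n\le C$. Both factors in the second are therefore bounded in $L^4$, and $(\phi_n)$ is bounded in $H^1$. By symmetry, so is $(\phi_n^{-1})$. For fixed $\zeta\in\C_c^\infty(\Omega)$, the functions $\zeta\circ\phi_n^{-1}$ are thus bounded in $H^1_0$, and
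\[
 \int_\Omega\big((\rho_T\circ\phi_n)J\phi_n-\rho_R\big)\zeta\,dx
 =\int_\Omega(\rho_T-J\chi_n)\,(\zeta\circ\phi_n^{-1})\,dy+\int_\Omega(J\psi_n-\rho_R)\,\zeta\,dx\longrightarrow0 .
\]
Lemma~\ref{lem:comp} shows that $\M\ne\emptyset$.

Now take a minimizing sequence in $\M$. It is bounded in $H^1$ by \eqref{eq:energy} and Poincar\'e's inequality, and its Jacobians lie between $0$ and $\|\rho_R\|_\infty/\delta$. By Lemma~\ref{lem:comp}, a subsequence converges weakly to an element of $\M$. This element is a minimizer, since the two norms in \eqref{eq:energy} are weakly lower semicontinuous.
\end{proof}

\begin{Rem}
We have spelled out two conventions that are implicit in \cite{W}. First, a domain is connected. This cannot be dropped: if $\rho_T\equiv1$, then \eqref{eq:mp} and \eqref{eq:div} force $\rho_R$ to have mean one on every component. Second, deformations take values in $\overline\Omega$, where $\rho_T$ is defined. One may instead extend $\rho_T$ to a bounded continuous function $\rho_T\ge\delta$ on $\R^2$ and remove this condition from $\N$. The proof is then unchanged.
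\end{Rem}

\section{Conclusion}
An optimal mass preserving elastic deformation exists for any two positive continuous densities of equal mass on a bounded planar Lipschitz domain. Identity \eqref{eq:div} accounts for coercivity, lower semicontinuity and passage to the limit in the constraint. Since that passage tolerates errors which vanish in distributions, the flow only has to solve the Jacobian equation approximately. This is why a linear estimate and Gronwall's inequality can take the place of the Dacorogna--Moser theory, even for densities that are merely continuous.

\end{document}
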